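# Random Threshold Networks at Infinite Time: Annealed Approximation and Frozen Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical connectivity $K_c\approx1.849$ of random threshold networks with Poisson in-degrees, weights $\pm1$ and zero threshold was found in the annealed approximation, which has no notion of an attractor. We prove that it is the transition point for the attractors of the quenched network. We first treat any sparse network of deterministic finite automata with parallel update, independent identically distributed rules and uniformly chosen inputs. With high probability, *every* orbit obeys the annealed equation, to any given accuracy, at all but an arbitrarily small fraction of times. Any two orbits of the threshold network therefore spend almost all their time at a Hamming distance near $0$ or near the annealed value $y^*$. We then show that for every $K>K_c$ attractors realizing $y^*$ exist with high probability. This gives, for all $K$, the limiting size of the frozen core, the largest long-time damage and the smallest mean pair correlation on an attractor. The non-frozen fraction vanishes for $K\le K_c$ and grows like $\sqrt{K-K_c}$ just above. Basins of attraction are not determined.

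## 1. Introduction

Random networks of binary elements have served as models of gene regulation since the work of Kauffman [2], and later as models of neural circuits. Their interpretation rests on their attractors: which elements freeze, how the others are correlated, and whether damage heals. The main analytical tool is the annealed approximation of Derrida and Pomeau [3], which redraws the network at every step. It was carried over to threshold units in [4,5]. Rohlf and Bornholdt [1] applied it to random threshold networks (RTN) with fluctuating in-degree and obtained $K_c\approx1.849$. Damage distributions and correlations at long times lay outside the approximation, and they studied these by simulation.

The published justifications of the approximation [4,6,7] concern random initial states and times at most of order $\log N$, before a site has felt the whole network. Flyvbjerg's forcing recursion [8], treated rigorously by Lynch [9], bounds the frozen core from below. It does not show that the remaining sites move on any attractor. Annealed predictions for attractors have been developed heuristically [10] and tested numerically [11]. Cycles of fixed length have been counted on average [12]. Recently Marcus, Turner, Bunin and Derrida [13] computed two moments of the number of fixed points and found clusters of fixed points separated by the annealed distance. Such counts do not reach long cycles or long transients, and a mean count does not show that a cycle exists.

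In this paper we prove that the annealed equation holds at most times along every orbit, with no upper limit on the time, for a general class of random automata networks (Theorem 1). For the RTN this leaves only finitely many possible long-time statistics for any finite family of orbits (Theorem 2). We then prove that the chaotic statistics are realized by attractors for every $K>K_c$ (Theorem 3). Together these results give exact order parameters at infinite time (Theorem 4). They concern all orbits, or the extreme ones, and do not say which attractor a typical initial state selects.

## 2. Random Threshold Networks

A state is a vector $x\in\{\pm1\}^N$. All sites are updated simultaneously by
$$F(x)_i=\operatorname{sgn}\Big(\sum_j c_{ij}x_j\Big),\qquad \operatorname{sgn}0=+1. \tag{1}$$
In [1] the $c_{ij}$ are independent, equal to $\pm1$ with probability $K/2N$ each, and zero otherwise. An *attractor* is a periodic orbit of $F$. We write $d$ for the Hamming distance divided by $N$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K>0$.

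We shall instead give each site a Poisson($K$) number of incoming links, each with an independent uniform source and sign. The probability of having no multiple link tends to $e^{-K^2/2}>0$. Given this event, links are independent with probability $K/(N+K)$, which is within $o(1)$ of the model of [1] in total variation. All our theorems on the RTN therefore hold for both versions.

More generally, let $A$ be a finite alphabet. Let $\rho$ be any probability law, independent of $N$, on the countable set of rules $f:A^k\to A$, $k\ge0$. No moment of $k$ need be finite. In a *random automata network* each site independently draws a rule $f_i\sim\rho$ and independent uniform inputs $j_1(i),\dots,j_k(i)$, and
$$F(x)_i=f_i(x_{j_1(i)},\dots,x_{j_k(i)}).$$

The *type* of $x$ is its empirical law $\tau(x)=N^{-1}\sum_i\delta_{x_i}$, an element of the simplex $\mathcal P(A)$. Let $\tilde f(p_1,\dots,p_k)$ be the law of the output of $f$ for independent inputs with laws $p_1,\dots,p_k$. The *annealed map* is the continuous map
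$$\Gamma\nu=\sum_f\rho(f)\,\tilde f(\nu,\dots,\nu). \tag{2}$$

A finite family $(x^s)_{s\in J}$ of copies evolving in one network is a single state over the alphabet $A^J$, with rules acting coordinatewise. We use $\tau$ and $\Gamma$ for it too. Throughout, $\|\cdot\|$ is the $\ell^1$ norm, $H$ is entropy and $D$ is relative entropy.

## 3. Fixed points of the annealed map

This section concerns the RTN. Call a link *open* if the field $h$ that its target receives from the other links lies in $\{-1,0\}$. The target then copies the signed value sent along the link, and otherwise ignores it. The mean number of open links per site is
$$\lambda(K)=Ke^{-K}[I_0(K)+I_1(K)],\qquad \lambda'(K)=e^{-K}I_0(K)>0, \tag{3}$$
where $I_n$ are the modified Bessel functions. This is the quantity $K\langle p_s\rangle$ of [1], and $K_c$ is the root of $\lambda=1$.

Suppose two copies have overlap $q=1-2d$. A link sends them uniform signs with correlation $q$. Under $\Gamma$ the overlap therefore becomes $G(q)=\sum_n g_nq^n$, where $g_n$ is the mean Fourier weight of the rule in degree $n$ [14]. Thus $G$ is a probability generating function, and in-degrees $0,1,2$ give $g_0,g_1,g_2>0$. Differentiating in one input at a time gives
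$$G'(q)=K\,\mathbb P(\text{a link is open in both copies}),\qquad G'(1)=\lambda. \tag{4}$$
The distance evolves by $\Phi(y)=[1-G(1-2y)]/2$. The recursion (22) of [1] agrees with $\Phi$ only to first order in $y$.

Let $q^*$ be the smallest fixed point of $G$ in $[0,1]$ and put $y^*=(1-q^*)/2$. Then $y^*>0$ exactly when $K>K_c$, and in that case $\gamma:=G'(q^*)<1$. The iterates satisfy $G^n(q)\to q^*$ for all $q\in[-1,1)$. This is standard on $[0,1)$, and for $q<0$ one has $q+g_0\le G(q)<1$.

We also need the local magnetization of Derrida and Flyvbjerg [15]. Take a Poisson($K$) Galton–Watson tree with random signs and links directed towards the root. The root at time $n$ is a function $b_n$ of the signed values sent by generation $n$. Let $\mu_n$ be the mean of $b_n$ under uniform inputs. The signs on the links leaving generation $n$ are symmetric and do not enter $b_n$, so $\mu_n$ is a bounded martingale. Its limit $\mu$ satisfies
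$$\mathbb E\mu^2=\lim_n G^n(0)=q^*,\qquad \mu=\tilde f(\mu^{(1)},\dots,\mu^{(k)}). \tag{5}$$
Here the $\mu^{(a)}$ are the independent copies of $\mu$ given by the subtrees, and laws on $\{\pm1\}$ are identified with their means.

For a partition $\mathcal E$ of $J$, let $\nu_{\mathcal E}$ be the law of a vector in $\{\pm1\}^J$ that is constant on blocks and whose block values, given $\mu$, are independent with mean $\mu$. Write $\nu_J$ when all blocks are singletons. By (5), $\Gamma\nu_{\mathcal E}=\nu_{\mathcal E}$.

**Lemma 1.** *For every law $\nu$ on $\{\pm1\}^J$ one has $\Gamma^n\nu\to\nu_{\mathcal E}$, where $\mathcal E$ groups the coordinates that are $\nu$-almost surely equal. For $K>K_c$ the law $\nu_J$ has full support.*

*Proof.* We may assume that all blocks are singletons, so that all overlaps tend to $q^*$. The one-coordinate marginals of $\Gamma\nu$ do not depend on $\nu$. This settles the case $q^*=1$.

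Let $q^*<1$. After some iterations the overlap matrix is positive definite, so the support of the law spans $\mathbb R^J$. Every integer combination of support vectors occurs with positive probability as the vector of fields in (1), and these combinations meet every open orthant. The next iterate thus has full support. In particular $\nu_J$ has full support, and we may assume that $\nu$ has.

The symmetrization of $\nu$ can then be obtained from another symmetric law by flipping each coordinate independently with probability $(1-a)/2$, for some $a<1$ close to $1$. Use this representation for the signed values sent by generation $n$. Given $b_n$ and the unflipped values, the coordinates of the root are independent. Their conditional means differ from $\mu_n$ by $G^n(a^2)-G^n(0)$ in mean square, and this tends to $0$. ∎

Finally we compute the forcing map [8]. Let each input be undetermined with probability $u$, independently. The output is undetermined exactly when setting all undetermined terms in (1) to $+1$, and setting them all to $-1$, give different results. This has probability
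$$U(u)=\mathbb P(\Sigma>0)-\mathbb P(\Sigma<0), \tag{6}$$
where $\Sigma$ is the difference of independent Poisson variables with means $K(1+u)/2$ and $K(1-u)/2$. With $z=K\sqrt{1-u^2}$,
$$U'(u)=K\big[\mathbb P(\Sigma=0)+\tfrac12\mathbb P(|\Sigma|=1)\big]=Ke^{-K}\big[I_0(z)+KI_1(z)/z\big]. \tag{7}$$
Hence $U$ is increasing and strictly concave, with $U(0)=0$, $U'(0)=\lambda$ and $U(1)<1$. Its largest fixed point $u^*$ is positive exactly when $K>K_c$, and is then the only positive one. By (5), $\mathbb P(|\mu|<1)$ is a fixed point of $U$, and it is positive when $q^*<1$. Therefore
$$\mathbb P(|\mu|<1)=u^*. \tag{8}$$

## 4. The annealed approximation along every orbit

The error of the approximation at a state $x$ is
$$\Delta(x)=\|\tau(Fx)-\Gamma\tau(x)\|.$$
It is not small for all $x$. For one copy of the RTN, $\Gamma\tau(x)$ does not depend on $x$, whereas $\tau(Fx)$ can be shifted by a constant through the sites with a single, private input. The central result is that no orbit can sustain such errors.

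**Theorem 1.** *For every random automata network and every $\varepsilon>0$ there is $T_0$, independent of $N$, such that w.h.p.*
$$\frac1T\sum_{t<T}\Delta(F^tx)\le\varepsilon\qquad\text{for all }x\in A^N\text{ and all }T\ge T_0 .$$

From a bad orbit we shall extract a recurrent profile of single-site probabilities. Sampling new initial states from this profile then produces more bad states than the network can contain. Entropy inequalities derived by counting configurations on random graphs go back to Bowen and to Backhausz and Szegedy [16].

For an initial state $x$ and a horizon $T\ge1$, let $w_i=((F^tx)_i)_{t\le T}$ be the history of site $i$. Given a finite set $\mathcal R$ of rules, the *star* of $i$ is $(f_i,w_{j_1(i)},\dots,w_{j_k(i)})$ if $f_i\in\mathcal R$, and a dummy symbol otherwise. Let $Q_\nu$ be the law of a star whose rule has law $\rho$ and whose input histories are independent with law $\nu$.

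**Lemma 2.** *For fixed $T$, $\mathcal R$ and $\eta>0$ the following hold w.h.p.*

*(a) For every law $\nu$ of a vector $(Z_0,\dots,Z_T)$, with one-time marginals $\nu_t$, the number of $x$ whose histories have type $\nu$ is at most*
$$\exp\Big(N\big[H(Z_0\mid Z_1,\dots,Z_T)-\tfrac12\|\nu_1-\Gamma\nu_0\|^2\big]+\sqrt N\Big).$$

*(b) For every $x$, the type $\nu$ of the histories and the type $\theta$ of the stars satisfy $D(\theta\|Q_\nu)\le\log|A|+1$.*

*(c) For a constant $B=B(T,\eta)$ there is a set $V$ of at least $(1-\eta)N$ sites whose in-neighbourhoods of depth $T$ are trees with at most $B$ sites, and no site lies in more than $B$ of these trees.*

*Proof.* (a) Let $\nu^-$ and $\nu^+$ be the marginals on the times $0,\dots,T-1$ and $1,\dots,T$. There are at most $e^{NH(\nu)}$ arrays of type $\nu$. Since sites are wired independently, each is a trajectory with probability
$$\prod_i(\Gamma\nu^-)(w_{i,1},\dots,w_{i,T})=e^{-N[H(\nu^+)+D(\nu^+\|\Gamma\nu^-)]}.$$
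By Pinsker's inequality the relative entropy is at least $\frac12\|\nu_1-\Gamma\nu_0\|^2$. Apply Markov's inequality to each of the polynomially many types.

(b) Let $\hat\theta$ be the joint type of the star and the history of a site. Extend $Q_\nu$ to a law $\hat Q_\nu$ by adding a history that is uniform at time $0$ and is the output of the rule afterwards. By the same count, the expected number of $x$ with joint type $\hat\theta$ is at most
$$|A|^Ne^{-ND(\hat\theta\|\hat Q_\nu)}\le|A|^Ne^{-ND(\theta\|Q_\nu)}.$$
Sum over the types that violate (b).

(c) In-neighbourhoods of distinct sites converge to independent Galton–Watson trees. So, for a large $B_1$, w.h.p. all but $\eta N/2$ of them are trees with at most $B_1$ sites. Deleting the links into sites of in-degree above $B_1$ leaves these trees intact. The remaining graph converges locally to a locally finite tree. For a large $B$, all but $\eta N/2$ of its undirected balls of radius $2T$ therefore have at most $B$ sites. Let $V$ consist of the sites with both properties. ∎

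*Proof of Theorem 1.* Suppose the theorem fails for some $\varepsilon$. For every $T_0$ the failure probability then stays away from zero along a subsequence. We can therefore choose deterministic networks of sizes $N\to\infty$, with states $x$ and times $T_N\to\infty$ violating the bound. We choose them so that the rule frequencies tend to $\rho$ and Lemma 2 holds eventually for every $T$, $\mathcal R$ and rational $\eta$.

Let $s\le T_N$ minimize $\sum_{t<s}(\Delta(F^tx)-\varepsilon/2)$. Since $\Delta\le2$, we have $T_N-s\ge\varepsilon T_N/4$. After replacing $x$ by $F^sx$,
$$\frac1T\sum_{t<T}\Delta(F^tx)\ge\frac\varepsilon2\qquad\text{for }1\le T\le\varepsilon T_N/4. \tag{9}$$

**Step 1: the limit of the orbit.** Record the rule, the infinite input histories and the infinite history of a uniformly chosen site. Along a subsequence their law converges weakly to the law $P$ of some $(f,W^1,\dots,W^k;W)$, and $W_{t+1}=f(W^1_t,\dots,W^k_t)$. Let $\nu$ be the law of $W$, let $\theta$ be the law of $(f,W^1,\dots,W^k)$, and put $Q=\sum_f\rho(f)\,\delta_f\otimes\nu^{\otimes k}$.

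By lower semicontinuity, the bound in (b) holds for $\theta$ and $Q$ on each of the finite partitions given by $T$ and $\mathcal R$. These generate the $\sigma$-algebra, and the bound does not depend on them. Hence $D(\theta\|Q)<\infty$, and in particular
$$\theta\ll Q. \tag{10}$$

**Step 2: a continuous dynamical system.** A *profile* is a measurable map $m:A^{\mathbb N}\to\mathcal P(A)$, taken modulo $\nu$-null sets. In the weak topology of $L^2(\nu)$ the profiles form a compact metrizable space. Let $\Omega$ be the closure of the profiles $X_t(w)=\delta_{w_t}$, $t\ge0$. By (10),
$$\Psi(m)=\tilde f(m(W^1),\dots,m(W^k))$$
is a well-defined element of $L^2(P)$.

The map $\Psi$ is weakly continuous. Indeed, its $Q$-integral against $\mathbf 1[f=f_0]\prod_a g_a(W^a)$, with bounded $g_a$, is a polynomial in the components of the integrals $\int g_am\,d\nu$. Such test functions span a dense subspace of $L^1(Q)$ and $\Psi$ is bounded. Continuity thus holds against all of $L^1(Q)$, and by (10) against all of $L^1(P)$.

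The set $\{m(W):m\in\Omega\}$ is a weakly compact copy of $\Omega$ in $L^2(P)$. It contains every $\Psi(X_t)=X_{t+1}(W)$, hence all of $\Psi(\Omega)$. So there is a continuous map $S:\Omega\to\Omega$ with $SX_t=X_{t+1}$ and
$$(Sm)(W)=\tilde f(m(W^1),\dots,m(W^k))\quad P\text{-a.s.} \tag{11}$$

The function $\Delta(m)=\|\int Sm\,d\nu-\Gamma\int m\,d\nu\|$ is continuous on $\Omega$, and $\Delta(X_t)=\lim_N\Delta(F^tx)$. Any limit point $\pi$ of $T^{-1}\sum_{t<T}\delta_{X_t}$ is $S$-invariant, and $\int\Delta\,d\pi\ge\varepsilon/2$ by (9). Poincaré's recurrence theorem now gives a profile $m$ and times $1\le t_1<t_2<\cdots$ with
$$\Delta(m)>0,\qquad S^{t_n}m\to m\ \text{ weakly}. \tag{12}$$

**Step 3: resampling.** Write $m_t=S^tm$. Given $W\sim\nu$, let $Z_0,Z_1,\dots$ be independent with $Z_t\sim m_t(W)$. We claim that for every $T\ge1$
$$H(Z_0\mid W)\le H(Z_0\mid Z_1,\dots,Z_T)-\tfrac12\Delta(m)^2. \tag{13}$$

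Approximate $m_0,\dots,m_T$ in $L^1(\nu)$ by profiles that depend on finitely many times. By (10), the mean error that this causes in (11) tends to zero. Evaluate the approximations at the history of each site of the finite network, and let their accuracy improve slowly with $N$. This gives laws $p_{i,t}\in\mathcal P(A)$ such that the empirical law of $(p_{i,t})_{t\le T}$ converges to the law of $(m_t(W))_{t\le T}$, and
$$\frac1N\sum_ie_i\to0,\qquad e_i=\sum_{t<T}\big\|p_{i,t+1}-\tilde f_i(p_{j_1(i),t},\dots,p_{j_k(i),t})\big\|.$$

Draw a new initial state $z$ with independent coordinates $z_i\sim p_{i,0}$, and let $i\in V$. The value $(F^tz)_i$ depends only on generation $t$ of the tree of $i$, so these values are independent for $t=0,\dots,T$. As $\tilde f$ is $1$-Lipschitz in each argument, the law of $(F^tz)_i$ differs from $p_{i,t}$ by at most the sum of $e_j$ over the tree. These errors add up over $V$ to at most $B\sum_je_j=o(N)$.

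Each tree meets at most $B^2$ others. By Chebyshev's inequality, and since $\eta$ is arbitrary, the type of $(z,Fz,\dots,F^Tz)$ converges in probability to the law of $(Z_0,\dots,Z_T)$. Moreover
$$-\frac1N\sum_i\log p_{i,0}(z_i)\to H(Z_0\mid W)$$
in probability, because the terms are independent with bounded variances. Hence at least $e^{NH(Z_0\mid W)-o(N)}$ initial states have a history type within $o(1)$ of the law of $(Z_0,\dots,Z_T)$. Comparison with (a) proves (13).

**Step 4: recurrence.** By (12) and the Banach–Saks theorem, we may pass to a subsequence for which $n^{-1}\sum_{a\le n}m_{t_a}\to m$ in $L^2(\nu)$. By conditional independence, $n^{-1}\sum_{a\le n}\delta_{Z_{t_a}}\to m(W)$ in $L^2$ as well. So $m(W)$ is a function of $(Z_t)_{t\ge1}$, and it is therefore the conditional law of $Z_0$ given these variables. By martingale convergence,
$$H(Z_0\mid Z_1,\dots,Z_T)\to H(Z_0\mid W).$$
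Then (13) forces $\Delta(m)=0$, contradicting (12). ∎

## 5. Damage spreading at long times

**Corollary.** *For a random automata network, let $\mathcal C\subset\mathcal P(A)$ be a closed set with $\operatorname{dist}(\Gamma^n\nu,\mathcal C)\to0$ for every $\nu$. Then Theorem 1 also holds with $\operatorname{dist}(\tau(F^tx),\mathcal C)$ in place of $\Delta(F^tx)$.*

*Proof.* Take sequences of types $\tau_0,\dots,\tau_T$ with $T\to\infty$ and $T^{-1}\sum_{t<T}\|\tau_{t+1}-\Gamma\tau_t\|\to0$. Every limit point of their empirical measures is $\Gamma$-invariant. By invariance and bounded convergence, $\operatorname{dist}(\cdot,\mathcal C)$ has integral zero under it. So a sufficiently long sequence with sufficiently small mean error has small mean distance from $\mathcal C$. ∎

**Theorem 2.** *Consider the RTN with any $K>0$, a finite set $J$ and $\varepsilon>0$. There is $T_0$ such that the following holds w.h.p. for all initial states $(x^s)_{s\in J}$ and all $T\ge T_0$. At all but $\varepsilon T$ of the times $t<T$, the type of $(F^tx^s)_{s\in J}$ is within $\varepsilon$ of some $\nu_{\mathcal E}$, where $\mathcal E$ may depend on $t$. At these times every pairwise distance is within $\varepsilon$ of $0$ or of $y^*$.*

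*If $x^s=F^sx$ for $0\le s<n$, then $\mathcal E$ can be taken to be congruence modulo some $L\le n$.*

*Proof.* The first part is the Corollary combined with Lemma 1. For the second we may assume $K>K_c$, since otherwise all $\nu_{\mathcal E}$ coincide. At most times we have both $\tau_t\approx\nu_{\mathcal E}$ and $\tau_{t+1}\approx\Gamma\tau_t\approx\nu_{\mathcal E}$, to any prescribed accuracy. The two windows share $n-1$ states, so $a\sim b$ in $\mathcal E$ exactly when $a+1\sim b+1$. An equivalence relation on $\{0,\dots,n-1\}$ that depends only on differences is a congruence. ∎

The Corollary applies to two further cases.

*Hubs.* Give the threshold network any in-degree law $(\rho_k)$ under which some even in-degree has positive probability. The mean may be infinite. Then $g_0>0$, so every orbit of the corresponding $G$ tends to $q^*$ or to $1$. The statement of Theorem 2 about distances thus remains true. Here $y^*=0$ exactly when $\sum_k\rho_k\,k\,p_s(k)\le1$, where $p_s(k)\sim\sqrt{2/(\pi k)}$ is the propagation probability computed in [1].

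*Kauffman networks.* With $k$ inputs and bias $p$, the distance map is $y\mapsto2p(1-p)[1-(1-y)^k]$. For $2kp(1-p)\le1$ all its orbits tend to $0$. So w.h.p. all pairs of initial states have long-time average distance $o(1)$. This includes the critical networks with $k\ge5$, for which forcing fails [17].

## 6. Beyond the annealed approximation: attractors above $K_c$

Theorem 2 still allows all orbits to end near one fixed point. We now exclude this.

**Theorem 3.** *Consider the RTN with $K>K_c$. For all $\varepsilon>0$ and $L_1$ there is $L_2$ such that the following has probability at least $1-\varepsilon$ for large $N$. There is an attractor of some length $L\in[L_1,L_2]$ whose $L$ states have joint type within $N^{-1/3}$ of $\nu_{\mathbb Z_L}$.*

We use a second moment, summed over many lengths with weights $1/L$. Short loops of the wiring create clusters of nearly equal attractors and inflate the variance. We remove this effect by selecting solutions loop by loop, in the spirit of small subgraph conditioning [18]. The count by types is that of [12]. For fixed points, the determinant below and the role of loops appear in [13].

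### Counting periodic solutions

Let $J$ be $\mathbb Z_L$ or a disjoint union $\mathbb Z_L\sqcup\mathbb Z_{L'}$. A *solution* is a family $(x^s)_{s\in J}$ with $Fx^s=x^{s+1}$. We view it as an array $w$ with entries $w_i\in\{\pm1\}^J$. It is *regular* if its type is within $N^{-1/3}$ of $\nu_J$. Let $\hat\Gamma$ be $\Gamma$ followed by the time shift. The expected number of solutions of type $\nu$ is the multinomial probability
$$\mathsf n(\nu)=\mathbb P\big(\mathrm{Mult}(N,\hat\Gamma\nu)=N\nu\big)\le e^{-N\|\nu-\hat\Gamma\nu\|^2/2}. \tag{14}$$
A fixed point of $\hat\Gamma$ is periodic for $\Gamma$. By Lemma 1 it is a law $\nu_{\mathcal E}$ with $\mathcal E$ shift-invariant.

Given $w$, the *mark* of a link consists of its sign $c$ and the map
$$\phi(z)_{s+1}=\operatorname{sgn}(h_s+cz_s),\qquad z\in\{\pm1\}^J,$$
where $h$ is the field from the other links into its target. In a *free* mark, $c$ is uniform and $h$ is an independent sum of Poisson($K$) many randomly signed samples of $\nu_J$. By (4), a free mark is open at a given time with probability $\lambda/K$. It is open at two given distinct times in $J$ with probability $\gamma/K$.

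Consider a *loop*, that is, a directed cycle of the wiring. Let it have length $\ell$ and sign product $c$, and list its links starting from its lowest-numbered site. Its *local solutions* are the fixed points of $\phi_\ell\circ\dots\circ\phi_1$. Let $n$ be their number.

The *lap* starting at $s\in J$ is open if the $a$-th link is open at time $s+a-1$ for every $a$. Coordinate $s+\ell$ of the composite map equals $cz_s$ if this lap is open, and is constant otherwise. Call the orbits of $s\mapsto s+\ell$ *strands*, and call a strand open if all its laps are. An open strand of size $a$ contributes a factor $1+c^a$ to $n$. Any other strand contributes a factor $1$. Let $\omega$ be the number of laps in open strands. Then
$$n=1+c\,\omega\qquad\text{if }\omega\le1. \tag{15}$$

Write $\mathbb P_\ell$ and $\mathbb E_\ell$ for $\ell$ independent free marks. Under this law $c$ is a uniform sign independent of $\omega$. Two given distinct laps are both open with probability $(\gamma/K)^\ell$.

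**Lemma 3.** *The expected number of regular solutions tends to*
$$\exp\sum_{\ell\ge1}\frac{K^\ell}{\ell}(\mathbb E_\ell n-1), \tag{16}$$
*and the series converges absolutely. The non-regular solutions with type in a small fixed neighbourhood of $\nu_J$ have expected number $o(1)$.*

*Proof.* Let $\Pi(z,z')=\mathbb P(\phi(z)=z')$ for a free mark. The derivative $M$ of $\hat\Gamma$ at $\nu_J$ is $K\Pi$, restricted to vectors of sum zero. Since $\Pi$ is stochastic,
$$\operatorname{tr}M^\ell=K^\ell(\operatorname{tr}\Pi^\ell-1)=K^\ell(\mathbb E_\ell n-1).$$
By (15), $|\mathbb E_\ell n-1|\le2^{|J|}\,\mathbb P_\ell(\omega\ge2)\le2^{|J|}|J|^2(\gamma/K)^\ell$. Thus $M$ has spectral radius at most $\gamma<1$, and (16) equals $1/\det(1-M)$.

As $\nu_J$ has full support and $1-M$ is invertible, Stirling's formula gives, near $\nu_J$,
$$\mathsf n(\nu)\le C_1N^{-(2^{|J|}-1)/2}e^{-C_2N\|\nu-\nu_J\|^2}$$
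with positive constants. Put $\nu=\nu_J+v/\sqrt N$. By the local limit theorem and this domination, the sum of (14) tends to $\int\varphi((1-M)v)\,dv=1/\det(1-M)$, where $\varphi$ is a Gaussian probability density. The domination also gives the last claim. ∎

**Lemma 4.** *Fix $R$. Choose $w$ uniformly among the arrays of a given type, let this type tend to $\nu_J$, and condition on $w$ being a solution. Then:*

1. *W.h.p. no set of at most $R+1$ sites spans more links than it has sites.*
2. *The loops of length at most $R$ converge to a Poisson process. Each sequence of $\ell$ marks together with one of its local solutions has intensity $(K^\ell/\ell)\,\mathbb P_\ell(\text{marks})$.*
3. *In this limit, the links leading away from the sites of these loops form, to depth $R$, independent Poisson($K$) Galton–Watson trees with independent free marks.*

*Proof.* Given $w$, the sites are still wired independently. The wiring of each has a bounded density with respect to its original law, since $\nu_J$ has full support. So a fixed graph with more links than sites has $O(1/N)$ expected copies. This proves the first claim.

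By the Poisson property, a link $j\to i$ with mark $(c,\phi)$ has probability
$$(1+o(1))\,\frac KN\,\mathbb P(c,\phi)\,\frac{\mathbf 1[\phi(w_j)=w_i]}{\nu_J(w_i)}. \tag{17}$$
There are asymptotically $N^\ell/\ell$ possible loops, and the entries of $w$ on a given one are asymptotically independent with law $\nu_J$. Their probabilities cancel the denominators in (17), which gives the stated intensity.

For fixed $j$, the sum of (17) over $i$ tends to $K\,\mathbb P(c,\phi)$, whatever the value $w_j$. Different targets $i$ are independent, so the marked links leaving $j$ are asymptotically Poisson with these means. The same computations factorize over any bounded number of disjoint loops with their trees. Overlapping configurations have more links than sites and contribute $O(1/N)$. The method of factorial moments completes the proof. ∎

### Proof of Theorem 3

We choose a large $r$, then a finite set $\mathcal L$ of multiples of $2\,r!$ exceeding $L_1$, then a large $R$. Finally we let $N\to\infty$. The symbol $o_R(1)$ denotes a quantity that tends to zero as $R\to\infty$ with $r$ and $\mathcal L$ fixed.

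Let $\zeta$ be the extinction probability of a Poisson($\lambda$) branching process, so that $\lambda\zeta<1$. Put
$$\alpha_r=\sum_{\ell>r}\big[\ell\gamma^\ell+2(\lambda\zeta)^\ell\big],$$
which tends to $0$ as $r\to\infty$. Fix $\delta>0$ with $\Phi(y)\ge\frac{1+\lambda}2y$ on $[0,\delta]$.

For $L\in\mathcal L$, call a regular solution with $J=\mathbb Z_L$ *admissible* if:

- on every loop of length at most $r$ it uses the lexicographically first local solution;
- every loop of length $r<\ell\le R$ has $\omega\le1$.

Call it *isolated* if, in addition, no other admissible solution differs from it on at most $\delta N$ sites. Let $Y_L$ be the number of isolated solutions.

**Admissible solutions.** Let $\chi$ be the number of local solutions that these rules allow for given marks. For $\ell\le r$ every strand has even size $L/\ell$, so $n\ge1$ and $\chi=1$. For $r<\ell\le R$ we have $\chi=(1+c\omega)\mathbf 1[\omega\le1]$, whence
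$$1\ge\mathbb E_\ell\chi=1-\mathbb P_\ell(\omega\ge2)\ge1-\ell^2(\gamma/K)^\ell .$$
The last bound is uniform in $L$. If $L$ divides $\ell$, there are at most $\ell^2$ pairs of laps. Otherwise there are at most $\ell$ strands, each with at least two laps.

By Lemma 4, the probability of having no forbidden loop tends to $\exp\big(-\sum_{\ell\le R}\frac{K^\ell}\ell\mathbb E_\ell(n-\chi)\big)$. Multiplying by (16), the expected number of admissible solutions tends to
$$\exp\Big(\sum_{\ell\le R}\frac{K^\ell}\ell(\mathbb E_\ell\chi-1)+o_R(1)\Big). \tag{18}$$
Up to $o_R(1)$, this lies between $e^{-\alpha_r}$ and $1$.

Next we bound the loss caused by requiring isolation. Let $w\ne w'$ be admissible and let $\mathcal D$ be the set of sites where they differ.

**Neighbours with $R<|\mathcal D|\le\delta N$.** Given the type $\nu$ of $w$ and $b=|\mathcal D|$, there are at most $(b+1)^{4^L}$ joint types $\vartheta$. Let $y_s\le\delta$ be the distance at time $s$ under $\vartheta$, and put $b'=N\sum_sy_s\ge b$.

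In the multinomial sample (14) for $\vartheta$, condition on the first components, which have type $\nu$ with probability $\mathsf n(\nu)$. The number of disagreeing site–time entries is then a sum of independent variables in $[0,L]$. Since $\nu$ and $\hat\Gamma\nu$ both tend to $\nu_J$, its mean is
$$(1+o(1))\,N\sum_s\Phi(y_s)\ge(1+o(1))\,\tfrac{1+\lambda}2\,b' .$$
To produce $\vartheta$ this number must equal $b'$. By Chernoff's bound that has probability at most $e^{-\kappa b/L}$, for some $\kappa=\kappa(K)>0$. Summing over $\vartheta$, over $b>R$ and over $\nu$, the expected number of such pairs is $o_R(1)$.

**Neighbours with $|\mathcal D|\le R$.** Condition on $w$ being a solution and work on the event of Lemma 4(1). Every site of $\mathcal D$ receives a link from $\mathcal D$. No site $i$ receives two, since $\mathcal D\cup\{i\}$ would then span too many links. Hence $\mathcal D$ contains a loop whose other inputs all lie outside $\mathcal D$.

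This loop has the same marks for $w$ and $w'$, and they use different local solutions on it. Admissibility forces $\ell>r$ and $\omega=1$, and thus $L\mid\ell$. On the loop, $w'$ is obtained from $w$ by flipping the values along the open lap.

If a site differs at time $s$ and a link leaving it is open at time $s$, its target differs at time $s+1$, because the target has no second link from $\mathcal D$. The avalanches spreading in this way from the $\ell$ sites of the loop thus lie in $\mathcal D$ and contain at most $R$ sites. By Lemma 4(3) they are, in the limit, independent Poisson($\lambda$) branching processes. Loops of this kind therefore have total intensity at most
$$\sum_{\ell>r,\ L\mid\ell}\frac{K^\ell}\ell\cdot2L\Big(\frac\lambda K\Big)^\ell\zeta^\ell\le\alpha_r .$$
They are not forbidden, so in the Poisson limit they are independent of admissibility. Together with (18) we obtain
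$$1-2\alpha_r-o_R(1)\le\liminf_N\mathbb EY_L\le\limsup_N\mathbb EY_L\le1+o_R(1). \tag{19}$$

**Second moment.** A pair of regular solutions is a solution for $J=\mathbb Z_L\sqcup\mathbb Z_{L'}$. By (14) and compactness, we need only consider joint types near a fixed point $\nu_{\mathcal E}$ of $\hat\Gamma$ with marginals $\nu_{\mathbb Z_L}$ and $\nu_{\mathbb Z_{L'}}$. By shift invariance, either $\mathcal E$ consists of singletons, or $L=L'$ and $\mathcal E$ matches the two cycles by one of the $L$ shifts.

In the second case we may assume that $w'$ differs from a shift of $w$ on at most $\delta N/2$ sites. For each $w$ and each shift, at most one isolated $w'$ does so. These pairs contribute at most $L\,\mathbb EY_L$.

In the first case Lemmas 3 and 4 bound the contribution by (18) with $\chi\chi'$ in place of $\chi$. For $\ell\le r$ this product is $1$. For $\ell>r$, averaging over the common sign $c$ gives
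$$\mathbb E_\ell\chi\chi'\le1+\mathbb P_\ell(\omega=\omega'=1)\le1+\ell^2(\gamma/K)^\ell,$$
because $\omega=\omega'=1$ requires both $L$ and $L'$ to divide $\ell$. Hence
$$\limsup_N\mathbb EY_LY_{L'}\le e^{\alpha_r}+L\,\mathbf 1[L=L']+o_R(1). \tag{20}$$

Put $Y=\sum_{L\in\mathcal L}Y_L/L$ and $\Lambda=\sum_{L\in\mathcal L}1/L$. By (19), (20) and the Cauchy–Schwarz inequality,
$$\liminf_N\mathbb P(Y>0)\ge\frac{(1-2\alpha_r)^2}{e^{\alpha_r}+1/\Lambda}-o_R(1).$$
For any $r$ we can make $\Lambda$ arbitrarily large, since the harmonic series diverges. The right side can thus be made larger than $1-\varepsilon$. The states of a regular solution have mutual distances close to $y^*>0$, so they form an attractor of length exactly $L$. Take $L_2=\max\mathcal L$. ∎

## 7. Calculation of the frozen core and of correlations

The *frozen core* is the set of sites that have the same value in all states of all attractors. As in [1], let $\mathrm{Corr}(i,j)$ be the time average of $x_ix_j$, here taken over an attractor. Put $\langle\mathrm{Corr}\rangle_g=N^{-2}\sum_{i,j}|\mathrm{Corr}(i,j)|$. The diagonal terms, omitted in [1], are negligible.

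**Theorem 4.** *For the RTN with any $K>0$ the following limits hold in probability.*

*(i) The fraction of sites outside the frozen core tends to $u^*$. So does the largest fraction of non-constant sites on a single attractor.*

*(ii) The largest long-time damage satisfies*
$$\max_{x,x'}\ \lim_{T\to\infty}\frac1T\sum_{t<T}d(F^tx,F^tx')\to y^*.$$

*(iii) The minimum of $\langle\mathrm{Corr}\rangle_g$ over all attractors tends to $(\mathbb E|\mu|)^2$.*

*Each limit takes its ordered value ($0$, $0$ and $1$ respectively) exactly when $K\le K_c$.*

*Proof.* Start with all sites undetermined and run $n$ rounds of forcing. A determined site has the same value in every state in the image of $F^n$, so it belongs to the frozen core. By local convergence to the tree, the undetermined fraction tends to $U^n(1)$, which decreases to $u^*$. This gives the upper bound in (i). It also proves the theorem for $K\le K_c$, where $u^*=0$ and $|\mu|=1$.

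Let $K>K_c$, and take an attractor $v^1,\dots,v^L$ from Theorem 3 with $L_1$ large. Its fraction of non-constant sites is
$$1-\mathbb E\Big[\Big(\frac{1+\mu}2\Big)^L+\Big(\frac{1-\mu}2\Big)^L\Big]+o(1).$$
By (8) this approaches $u^*$ as $L_1\to\infty$, which proves (i). The orbits of $v^1$ and $v^2$ keep the distance $y^*+o(1)$ forever, and Theorem 2 gives the matching upper bound. This proves (ii).

On the same attractor, $\langle\mathrm{Corr}\rangle_g=\mathbb E|L^{-1}\sum_sz_sz'_s|+o(1)$, where $z$ and $z'$ are independent with law $\nu_{\mathbb Z_L}$. This expectation is within $L^{-1/2}$ of $(\mathbb E|\mu|)^2$.

For the lower bound in (iii), put $\xi_i=\operatorname{sgn}\sum_av^a_i$. This vector does not change when $F$ is applied to all the $v^a$. On any attractor, with a bar denoting the time average,
$$\langle\mathrm{Corr}\rangle_g\ge\frac1{N^2}\sum_{i,j}\xi_i\xi_j\,\mathrm{Corr}(i,j)=\overline{\Big(\frac1N\sum_i\xi_ix_i\Big)^2}.$$
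Apply Theorem 2 to $(x,v^1,\dots,v^L)$, which is possible simultaneously for all $L\le L_2$. At most times the joint type is near a law $\nu_{\mathcal E}$ that has the $v^a$ in distinct blocks. The inner average is then near $\mathbb E[z_0\operatorname{sgn}\sum_{a\ge1}z_a]$ under this law. On $\{\mu\ne0\}$ the sign tends to $\operatorname{sgn}\mu$ as $L\to\infty$, and the contribution of $\{\mu=0\}$ is non-negative. So the lower limit of this expectation is at least $\mathbb E|\mu|$, whichever block contains $z_0$. ∎

The critical behaviour follows from (3), (4) and (7). With all Bessel functions taken at $K$,
$$U(u)=\lambda u-\tfrac16K^2e^{-K}(I_1+I_2)\,u^3+O(u^5),$$
$$\Phi(y)=\lambda y-\tfrac14K^2e^{-K}(I_0+2I_1+I_2)\,y^2+O(y^3).$$
As $K\downarrow K_c$ we therefore have
$$u^*\sim a_1\sqrt{K-K_c},\qquad y^*\sim a_2\,(K-K_c), \tag{21}$$
with $a_1\approx1.36$ and $a_2\approx0.447$.

## 8. Discussion

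We have shown that the value $K_c$ of Rohlf and Bornholdt marks a transition in the attractors of the quenched network. The annealed map constrains all orbits on all time scales, and above $K_c$ its non-trivial fixed point is realized by actual cycles. By (21), the fraction of non-frozen sites rises much faster at the transition than the damage does.

This may bear on the rewiring model of [19], in which frozen sites gain links and active sites lose them. That rule is in balance when half of the sites are frozen. Solving $U(1/2)=1/2$ gives $K\approx2.01$, which is close to the limiting connectivity $2$ reported there and distinctly above $K_c$. The rewired networks are not Poissonian, so this agreement is only suggestive.

Three limitations remain. The proof of Theorem 1 gives no explicit bound on $T_0$. Rules in which a site also reads its own previous state are not covered, and deviations from the annealed approximation have been observed for them [20]. Finally, above $K_c$ we do not determine how a typical pair of orbits divides its time between the distances $0$ and $y^*$, nor the length of a typical attractor. Both would require control of the basins of attraction.
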